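# Learning Posted Prices for Combinatorial Auctions: Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Posted item prices are truthful and guarantee half of the optimal welfare for XOS buyers with known distributions. How many samples are needed to learn such prices has been open. Polynomially many are known to suffice, whereas one sample gives a constant ratio if incentives are ignored. We show that, with $m$ items, the answer is $\Theta(\log\log m)$ samples per buyer for every fixed competitive ratio greater than $2$. The upper bound uses static anonymous prices and never estimates the values of the items. The lower bound holds even when prices are personalized and adaptive, samples reveal entire valuations, and computation is unlimited. In particular, no constant number of samples yields a constant-competitive posted-price mechanism. In the hard instance, accurate prices necessarily disclose part of the sample, and a fresh buyer uses that information simply by choosing its favorite bundle.

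## 1 Introduction

Sellers often allocate resources by posting a price on each item and letting arriving buyers choose. This rule is simple and gives buyers no reason to misreport. For independent buyers with XOS valuations, suitable prices obtain half of the expected optimal welfare, which is best possible (Feldman et al., 2015).

These prices depend on the buyers' distributions, which a seller usually knows only through samples. Dütting et al. (2024) showed that one sample per buyer suffices for a constant-competitive online allocation, but their algorithm is not truthful. They asked how many samples truthfulness requires, and they gave a posted-price mechanism that uses polynomially many. For posted prices, this left a gap between one sample and polynomially many.

We close this gap. Our setting resembles that of Lu et al. (2026) on planning with predictions. When a high-dimensional signal is observed before acting, maximization moves inside the expectation. They call this the *Bellman–Jensen effect*. The learner then needs only a low-dimensional averaged value, and a good policy can cost fewer samples than an estimate of that value.

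A similar structure appears in both of our bounds. For the upper bound, the signal is the buyer's valuation, and the buyer performs the inner maximization for the seller. For the lower bound, the signal is the seller's price vector. We construct buyers whose valuations say little about which items are valuable, but who buy exactly those items once they maximize against learned prices.

### 1.1 Main Contributions

#### 1.1.1 Price Learning without Value Estimation

We learn static anonymous prices with expected welfare at least $(1/2-4\varepsilon)\mathrm{OPT}$ from
$$O\big(\varepsilon^{-2}(\log\log m+\log(1/\varepsilon))\big)$$
samples per buyer. Valuations may be unbounded, and the bound does not depend on the number of buyers. After fixing a scale, the learner looks only at which items sell.

#### 1.1.2 A Matching Lower Bound

Our main result is that every $C$-competitive posted-price mechanism with $N$ samples per buyer satisfies
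$$N+1=\Omega\!\left(\frac{\log\log m}{C^2\log(2C)}\right).$$
The bound covers the entire class of sequential posted-price mechanisms defined by Dütting et al. (2024). To our knowledge, it is the first to rule out a constant ratio from constantly many samples for this class. It does not cover truthful mechanisms that price bundles non-additively.

### 1.2 Related Literature

#### 1.2.1 Prophet Inequalities from Samples

Azar et al. (2014) initiated the study of prophet inequalities from samples. For one item, a price computed from one sample attains the optimal ratio $2$ (Rubinstein et al., 2020). For XOS buyers, the single-sample algorithm of Dütting et al. (2024) is $576$-competitive. Chawla and Dang (2026a,b) developed a reduction to the single-item problem and obtained a constant ratio for subadditive buyers. A recent preprint (arXiv:2612.42074) reports the optimal single-sample ratio for XOS buyers. Our lower bound shows that these combinatorial guarantees cannot be achieved with item prices.

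Banihashem et al. (2024) convert online algorithms into truthful bundle-pricing mechanisms. For combinatorial auctions, their conversion uses exponentially many samples.

#### 1.2.2 Price Learning

Hsu et al. (2016) and Dütting et al. (2024) use uniform convergence over price vectors, which costs polynomially many samples. Assadi and Singla (2019) and Assadi et al. (2021) instead refine prices through trial sales. The latter run a binary search for each item and obtain an $O((\log\log m)^2)$ approximation for XOS buyers. Dütting et al. note that it was unclear how to make this ratio constant, even with more samples.

Our learner keeps the trial sales and replaces binary search with an approachability argument (Blackwell, 1956). Chawla and Dang (2026b) cite a 2026 manuscript, *Improved combinatorial auctions with and without samples*, which we have not been able to consult. Any overlap with it is unknown to us.

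#### 1.2.3 Information in Adaptive Decisions

Lu et al. (2026) prove their prediction-sample lower bound by fixing the law of an outcome and varying whether it is revealed. Our construction also uses such erasures, although we invoke none of their theorems. We combine the erasures with secret sharing (Shamir, 1979) and fingerprinting (Boneh and Shaw, 1998).

The principle that accurate answers disclose the sample comes from lower bounds for adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). There, an outside analyst carries out the attack. Here it must be carried out by the demand of a fixed XOS valuation, drawn from the same distribution as valuations that the learner inspects in full.

## 2 Model and Selling Protocols

We first define the allocation problem and then the mechanisms. Logarithms are base two unless written $\ln$, and $m\ge4$.

### 2.1 Preliminaries on Combinatorial Auctions

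There are $m$ items and $n$ buyers. For a vector $a$ and a bundle $T\subseteq[m]$, write $a(T)=\sum_{j\in T}a_j$. A valuation is *XOS* if $v(T)=\max_a a(T)$ over a finite family of nonnegative vectors, called *clauses*.

Buyers arrive in the order $1,\dots,n$, with independent XOS valuations $v_i\sim\mathcal D_i$. The benchmark is
$$\mathrm{OPT}=\mathbb E\max_{T_1,\dots,T_n\text{ disjoint}}\sum_i v_i(T_i),$$
which we assume is finite.

### 2.2 Posted Prices from Samples

The seller receives $N$ independent samples from each $\mathcal D_i$, grouped into $N$ *profiles*. A *posted-price mechanism* offers buyer $i$ a vector $p^i\in[0,\infty]^m$ in which sold items have price $\infty$. The vector may depend on the samples, earlier valuations and purchases, and random coins. The buyer takes a *demanded* bundle, meaning a maximizer of $v_i(T)-p^i(T)$.

Prices are *static and anonymous* if each item keeps one price until it sells. A mechanism is *$C$-competitive* if its expected welfare is at least $\mathrm{OPT}/C$ for all $\mathcal D_1,\dots,\mathcal D_n$. This expectation includes the samples.

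For the upper bound, ties follow any fixed rule under which the zero valuation buys nothing. The lower bound holds even if the seller breaks ties.

## 3 Sample-Efficient Price Learning

### 3.1 Bayesian Item Values

For each profile, fix an optimal allocation and a clause attaining each buyer's value in it. Let $Y_j$ be the value of item $j$ in its recipient's clause, or zero if it is unallocated. The *Bayesian item value* is $q_j=\mathbb EY_j$, so $\sum_jq_j=\mathrm{OPT}$.

For finite static prices $p$, let $W(p)$ be the expected welfare and $\theta_j(p)$ the probability that item $j$ sells. The next inequality is due to Feldman et al. (2015).

**Lemma 3.1 (Item-wise welfare bound).**
$$W(p)\ge\sum_j\Big[\theta_j(p)\,p_j+(1-\theta_j(p))(q_j-p_j)_+\Big].$$

Because each buyer optimizes after seeing its valuation, the benchmark enters through one number per item. We make the bound hold approximately for every candidate value of that number, so we never have to estimate it.

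### 3.2 Learning from Trial Sales

For a candidate value $\gamma>0$, a price $p$ and a sale indicator $I$, define
$$g_\gamma(p,I)=I\min\{p/\gamma,1\}+(1-I)\big(1-\min\{p/\gamma,1\}\big)\in[0,1].$$
Set $N_0=\lceil1/\varepsilon\rceil$, $G=1+\lceil\log_{1+\varepsilon}(mN_0/\varepsilon^2)\rceil$ and $N_1=\lceil\varepsilon^{-2}\ln G\rceil$.

**Algorithm 1 (Indifference pricing).**

1. Let $V$ be the largest $v_i([m])$ in the first $N_0$ profiles. If $V=0$, output zero prices.
2. Let $\Gamma=\{\gamma_{\min}(1+\varepsilon)^l:0\le l<G\}$, where $\gamma_{\min}=\varepsilon V/(mN_0)$. Give each item $j$ the uniform distribution $\omega_j$ on $\Gamma$.
3. For $t=1,\dots,N_1$:
   - Set $p_j^t$ to the solution of $\sum_{\gamma}\omega_j(\gamma)\min\{p_j^t/\gamma,1\}=1/2$.
   - Simulate the sale at prices $p^t$ on a fresh profile, and let $I_j^t$ indicate whether $j$ sells.
   - Multiply $\omega_j(\gamma)$ by $\exp\big(\sqrt{8\ln G/N_1}\;g_\gamma(p_j^t,I_j^t)\big)$ and normalize.
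4. Output $p^t$ for a uniformly random $t$.

The left side of the price equation increases continuously from $0$ to $1$ on $[0,\max\Gamma]$, so the solution exists and is unique. At that price, the weighted gain is $1/2$ whether or not the item sells.

### 3.3 Sample Complexity Guarantee

**Theorem 3.1 (Price learning).** *For $\varepsilon\in(0,1/8)$, Algorithm 1 uses $O(\varepsilon^{-2}(\log\log m+\log(1/\varepsilon)))$ samples per buyer. Its static anonymous prices satisfy*
$$\mathbb EW(p)\ge(1/2-4\varepsilon)\,\mathrm{OPT}.$$

Appendix A contains the proof. The algorithm makes one value query or one demand query to each sampled valuation.

## 4 Minimax Lower Bound and Policy–Value Separation

### 4.1 Matching Lower Bound

Algorithm 1 extracts one bit per item from each trial profile. A learner that sees entire valuations could replay the same profiles at arbitrarily many price vectors. The next theorem shows that this does not improve the dependence on $m$.

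**Theorem 4.1 (Lower bound for posted prices).** *There are absolute constants $c_0,c_1>0$ such that, for all $C\ge1$ and $n\ge c_1C$, every $C$-competitive posted-price mechanism for $n$ XOS buyers and $m$ items satisfies*
$$N+1\ge c_0\,\frac{\log\log m}{C^2\log(2C)}.$$

A condition on $n$ is necessary, since offering everything free to one random buyer is $n$-competitive. Combining the two theorems gives our characterization.

**Corollary 4.1 (Tight sample complexity).** *For each fixed $C>2$ and all $n\ge c_1C$, the number of samples per buyer needed for $C$-competitive posted pricing is $\Theta(\log\log m)$ as $m\to\infty$. For each fixed $N$, the worst-case ratio is $\Omega\big(\sqrt{\log\log m/\log\log\log m}\big)$.*

The hard instance has a rare, high-value additive buyer whose values are proportional to a hidden vector $\mu$. The other buyers, called *blockers*, have almost no value. They nevertheless buy nearly everything that the rare buyer wants and could afford.

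**Proposition 4.1 (Blocking buyers).** *There is an absolute constant $b_0$ such that the following holds for every integer $k\ge1$ and every power of two $b\ge b_0$. For some $m$ with $\log\log m\le5bk\log b$, there is a random pair $(\mu,\mathcal B)$, where $\mu$ is a probability vector on $[m]$ and $\mathcal B$ is a distribution over XOS valuations with $v([m])\le b^{-2}$, with this property.*

*Draw $v^1,\dots,v^k,v$ independently from $\mathcal B$. Let $p\in[0,\infty]^m$ be any function of $v^1,\dots,v^k$ and independent coins, and let $T$ be any bundle demanded by $v$ at $p$. Then*
$$\mathbb E\,\mu\big(\{j:p_j\le k\mu_j\}\setminus T\big)\le16/b,$$
*where the expectation includes the draw of $(\mu,\mathcal B)$.*

The construction writes the logarithm of each item's value with $k+1$ digits. The $r$th digit is secret-shared so that $r$ blockers are needed to recover it. A few shares are erased, in a pattern determined by the holder's shares of later digits.

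Prices that are accurate to $r$ digits must reflect the erasure patterns of at least $r$ sampled blockers. A fresh blocker's best clause identifies their shares and adds its own. It thereby recovers digit $r+1$, and buys the valuable items whose prices are too low at that precision. The seller has only $k$ sets of shares and cannot recover the last digit. Appendix B gives the proofs.

### 4.2 Policy–Value Separation

Estimating the Bayesian item values is much harder than learning prices. If a single buyer values one random item at $1$, then $q$ is the law of that item. Estimating it within a small constant $\ell_1$ error takes $\Omega(m)$ samples (Devroye and Lugosi, 2001).

| Target | Samples per buyer | Source |
|---|---|---|
| Constant ratio, no incentives | $1$ | Dütting et al. (2024) |
| Posted prices, fixed ratio $C>2$ | polynomially many suffice | Dütting et al. (2024) |
| Posted prices, fixed ratio $C>2$ | $\Theta(\log\log m)$ | Corollary 4.1 |
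| Estimating Bayesian item values | $\Omega(m)$ | Distribution estimation |

*Table 1: Sample requirements for XOS buyers.*

## 5 Conclusion

Constant-competitive posted item prices for XOS buyers require $\Theta(\log\log m)$ samples. Both bounds rest on the fact that buyers optimize after seeing the prices. This spares the seller from estimating item values, but it also lets fresh buyers react to what the prices reveal about the sample.

It remains open whether bundle prices can achieve a constant ratio with constantly many samples. Our blockers are XOS, and we do not know whether the lower bound holds for submodular buyers. The exact dependence on $C$ is also open.

## Appendix Roadmap

Appendix A proves the upper bound. Appendix B derives Theorem 4.1 from Proposition 4.1, constructs the blockers, and proves the proposition. Appendix C proves the decoding lemma used in that proof.

## A Price Learning

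### A.1 Proof of Lemma 3.1

Let $a_{ij}(\mathbf v)$ equal $Y_j(\mathbf v)$ if buyer $i$ receives $j$ in the optimal allocation for $\mathbf v$, and zero otherwise. Let $\mathbf v'$ be an independent profile, and let $R_i$ be the set of items unsold when $i$ arrives.

Buyer $i$ could take $\{j\in R_i:a_{ij}(v_i,\mathbf v'_{-i})>p_j\}$. The set $R_i$ is independent of $(v_i,\mathbf v'_{-i})$ and contains $j$ with probability at least $1-\theta_j(p)$. Total expected utility is therefore at least
$$\sum_j(1-\theta_j(p))\,\mathbb E\sum_i(a_{ij}-p_j)_+=\sum_j(1-\theta_j(p))\,\mathbb E(Y_j-p_j)_+.$$
Apply Jensen's inequality and add the revenue $\sum_j\theta_j(p)p_j$. ∎

### A.2 Proof of Theorem 3.1

Let $\beta=\mathbb P(\max_iv_i([m])>V\mid V)$ for a fresh profile. Exchangeability gives $\mathbb E\beta\le1/(N_0+1)\le\varepsilon$. Also, $\mathbb EV\le N_0\,\mathrm{OPT}$. It therefore suffices to prove
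$$\mathbb E[W(p)\mid V]\ge(1/2-2\varepsilon-\beta)\,\mathrm{OPT}-\varepsilon V/N_0.\tag{1}$$
If $V=0$, then $\theta_j(0)\le\beta$, and Lemma 3.1 gives (1). We now condition on a value $V>0$.

For any sequence of gains in $[0,1]$, exponential weights with our learning rate has regret at most $\sqrt{N_1\ln G/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The weighted gain is $1/2$ in every round. Hence each $\gamma\in\Gamma$ has average gain at least $1/2-\varepsilon$.

The gain is affine in $I$, and $p^t$ is independent of the profile used in round $t$. Writing $\theta_j=\theta_j(p)$ for the output $p$, we obtain
$$\mathbb E\,g_\gamma(p_j,\theta_j)\ge1/2-\varepsilon\qquad\text{for all }j\text{ and }\gamma\in\Gamma.\tag{2}$$

Let $W_j$ be the $j$th summand in Lemma 3.1, and let $\bar\gamma=\max\Gamma\ge V/\varepsilon$. There are three cases.

- If $\gamma_{\min}\le q_j\le\bar\gamma$, choose $\gamma\in\Gamma$ with $q_j/(1+\varepsilon)\le\gamma\le q_j$. Then $W_j\ge\gamma g_\gamma(p_j,\theta_j)$, so (2) gives $\mathbb EW_j\ge(1/2-2\varepsilon)q_j$.
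- If $q_j>\bar\gamma$, note that a price above $V$ sells with probability at most $\beta$. Since $p_j\le\bar\gamma$, we have $\theta_jp_j/\bar\gamma\le\varepsilon+\beta$. Thus
$$W_j/q_j\ge(1-\theta_j)(1-p_j/\bar\gamma)\ge g_{\bar\gamma}(p_j,\theta_j)-\varepsilon-\beta,$$
and (2) gives $\mathbb EW_j\ge(1/2-2\varepsilon-\beta)q_j$.
- Items with $q_j<\gamma_{\min}$ have $W_j\ge0$ and total Bayesian value at most $m\gamma_{\min}=\varepsilon V/N_0$.

Summing proves (1). The sample bound follows from $\ln G=O(\log\log m+\log(1/\varepsilon))$. ∎

## B Lower Bound for Price Learning

### B.1 Proof of Theorem 4.1

Let $b$ be the least power of two with $b\ge\max\{b_0,39C\}$, so that $b\le c_1C$ for an absolute constant $c_1$. Set $k=(N+1)b$. We show that no mechanism is $C$-competitive when
$$\log\log m\ge5b^2(N+1)\log b,$$
which implies the theorem. Extra items and buyers are given value zero, with the extra buyers arriving last. We may therefore use $b$ buyers and the items of Proposition 4.1.

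Draw $(\mu,\mathcal B)$. Independently, each buyer is a *target* with probability $\rho=1/(bk)$, in which case its valuation is $T\mapsto k\mu(T)$. Otherwise it is drawn from $\mathcal B$. Every resulting instance has
$$\mathrm{OPT}\ge k\big(1-(1-\rho)^b\big)\ge1/2.$$

There are $k$ sampled and real valuations in total. Generate them by drawing $k$ blockers and replacing each by a target with probability $\rho$. Compare the actual run with the run that uses the same coins and makes no replacements. They agree with probability at least $1-1/b$.

Let $F_i=\{j:p^i_j\le k\mu_j\}$ in the actual run. In the other run, let $\widetilde F_i$ be the corresponding set and $\widetilde T_i$ the bundle bought by $i$. Prices in that run are functions of at most $k$ blockers and coins, and the sets $\widetilde T_i$ are disjoint. Proposition 4.1 gives
$$\sum_{i=1}^b\mathbb E\mu(F_i)\le1+\sum_{i=1}^b\mathbb E\mu(\widetilde F_i\setminus\widetilde T_i)+\sum_{i=1}^b\mathbb E\mu(\widetilde T_i)\le18.$$

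A target at position $i$ buys a subset of $F_i$, and whether buyer $i$ is a target is independent of $(\mu,F_i)$. Targets therefore contribute at most $18\rho k=18/b$ in expectation. Blockers contribute at most $b\cdot b^{-2}$.

Some realization of $(\mu,\mathcal B)$ thus has expected welfare at most $19/b<\mathrm{OPT}/C$. ∎

### B.2 Supporting Construction

**Parameters.** There are $S=bk$ *layers*, indexed by $s$, and $k+1$ *depths*, indexed by $r$. Define
$$w_{s,r}=b^{2S+2s-r},\qquad L=b^{4S},\qquad f=S(L+\log b),$$
$$\kappa=\frac1{b(k+1)^2},\qquad\eta=\frac{(\kappa/12)^k}{4b},\qquad\delta=\frac{\eta}{2^{k+7}bS^2},\qquad u=\lceil\delta^{-2}\rceil.$$
Note that $b^S\le w_{s,r}\le L/b$. Set $\ell_{k+2}=f$ and, for $r=k+1,\dots,1$,
$$t_r=2k\ell_{r+1},\qquad d_r=(S^3ut_r)^2,\qquad\ell_r=\ell_{r+1}+(f+1)d_r.$$

Let $D=\prod_rd_r$ and $Z=2kS^3u(f+2)$. The recursion gives $Z^2\ell_r\le(Z^2\ell_{r+1})^2$, so every $d_r\le\ell_1\le Z^{3\cdot2^{k+1}}$. Since $\log Z=O(S^2)$, we have $\log D=O(S^32^k)$. Taking the absolute constant $b_0$ large enough ensures
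$$2^{b^S}\ge2^{S+4}SD/\eta.\tag{3}$$

**Items.** A *site* is a tuple $c=(c_1,\dots,c_{k+1})\in\prod_r[d_r]$. An item is a tuple $(s,c,y_0,\dots,y_{k+1})$ consisting of a layer, a site and strings $y_i\in\{0,1\}^L$. Thus $m=SD2^{(k+2)L}$ and $\log m\le b^{5S}$, as required.

Let $\mathbb F$ be the field with $2^f$ elements. Read a *symbol* $\sigma\in\mathbb F$ as $S$ pairs
$$(a_s(\sigma),z_s(\sigma))\in\{0,\dots,b-1\}\times\{0,1\}^L.$$
For a sequence $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_r)$, define its *level* in layer $s$ as
$$\lambda_s(\boldsymbol\sigma)=\sum_{i\le r}a_s(\sigma_i)w_{s,i}.$$
Let $Q_{s,c}(\boldsymbol\sigma)$ contain the items in layer $s$ and site $c$ such that, for each $i\le r$, the strings $y_i$ and $z_s(\sigma_i)$ agree on their first $a_s(\sigma_i)w_{s,i}$ bits. For every sequence $\boldsymbol\sigma$ and every nonempty prefix $\boldsymbol\sigma_{\le r}$,
$$|Q_{s,c}(\boldsymbol\sigma)|=\frac{m\,2^{-\lambda_s(\boldsymbol\sigma)}}{SD},\qquad0\le\lambda_s(\boldsymbol\sigma)-\lambda_s(\boldsymbol\sigma_{\le r})<w_{s,r}.\tag{4}$$

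**Hidden instance.** For each depth $r$ and each $i\in[d_r]$, independently draw:

- a uniform polynomial $P_{r,i}$ over $\mathbb F$ of degree less than $r$;
- a function $h_{r,i}:\{0,1\}^{\ell_{r+1}}\to\{0,1\}$ with independent values, each equal to $0$ with probability $\kappa$.

Set $\sigma_{r,i}=P_{r,i}(0)$ and $\boldsymbol\sigma(c)=(\sigma_{1,c_1},\dots,\sigma_{k+1,c_{k+1}})$. Define
$$\mu_j=2^{\lambda_s(\boldsymbol\sigma(c))}/m\qquad\text{for }j\in Q_{s,c}(\boldsymbol\sigma(c)),$$
and $\mu_j=0$ elsewhere. Each layer–site pair has mass $1/(SD)$.

A blocker is determined by the hidden instance and an independent *seed*. The seed consists of the point $x$ and the probe draws below. We let $\mathcal B$ be the law of the resulting valuation, given the hidden instance.

**Records.** Draw $x$ uniformly from $\mathbb F\setminus\{0\}$. Set $\nu_{k+2}=x$ and
$$\nu_r=\Big(\nu_{r+1},\ \big(h_{r,i}(\nu_{r+1}),\ h_{r,i}(\nu_{r+1})P_{r,i}(x)\big)_{i\in[d_r]}\Big)\in\{0,1\}^{\ell_r}.$$
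The *record* $\nu_r$ contains the *share* $P_{r,i}(x)$ unless $h_{r,i}(\nu_{r+1})=0$, in which case the share is erased.

**Probes.** For each $(s,r)\in[S]\times[k]$, the blocker has $u$ groups of $t_r$ *probes*. Each group draws $(c_{r+1},\dots,c_{k+1})$. Each probe in the group draws:

- the remaining coordinates $(c_1,\dots,c_r)$ of its site $c$;
- a tag $z\in\{0,1\}^L$;
- a sign $\tau\in\{\pm1\}$ and a decoy symbol $\sigma'\in\mathbb F$;
- a number $U\in[-1,1]$.

All draws are uniform and independent. The probe's sequence $\boldsymbol\sigma$ is $\boldsymbol\sigma(c)$, with its $r$th entry replaced by $\sigma'$ if $\tau=-1$. Write $w=w_{s,r}$, $\lambda=\lambda_s(\boldsymbol\sigma)$ and $\lambda'=\lambda_s(\boldsymbol\sigma_{\le r})$.

The probe has a *low option* $o=-2$ and a *high option* $o=3$. Option $o$ assigns value $2^{\lambda'+ow}/m$ to each item of $Q_{s,c}(\boldsymbol\sigma)$ whose $y_0$ agrees with $z$ on the first $(o+3)w-(\lambda-\lambda')$ bits. By (4), this number of bits lies in $[1,L]$, and both options have total value
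$$2^{-3w}/(SD).\tag{5}$$

**Tests.** A *test* at $(s,r)$ is a pair $(H,\iota)$ with $H\subseteq\{0,1\}^{\ell_{r+1}}$, $r\le|H|\le k$ and $\iota\in\{\pm1\}$. It is a guess of some sampled records. Define
$$\chi_H(i)=\prod_{\nu\in H}\big(h_{r,i}(\nu)-1+\kappa\big)\in[-1,1].$$
Under this test, a probe of $(s,r)$ takes its high option if $U\le\iota\tau\chi_H(c_r)$, and its low option otherwise.

The test also gives estimates $\widehat\sigma_{r+1,i}(H)$. Read the members of $H$ and the blocker's own $\nu_{r+1}$ as records. If they list $r+1$ unerased shares of $P_{r+1,i}$ at distinct points, interpolate the first $r+1$ such shares in a fixed order and evaluate at zero. Otherwise return zero. At depth one, use the blocker's own share, $\widehat\sigma_{1,i}=h_{1,i}(\nu_2)P_{1,i}(x)$.

**Clauses.** There is one clause for each choice of tests $(H_{s,r},\iota_{s,r})$ at all $(s,r)\in[S]\times[k]$. It is the sum of the selected probe options and the following *payloads*.

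For each chain of layers $s_1<\dots<s_r$ with $1\le r\le k+1$, put
$$\widehat{\boldsymbol\sigma}(c)=\big(\widehat\sigma_{1,c_1},\ \widehat\sigma_{2,c_2}(H_{s_1,1}),\ \dots,\ \widehat\sigma_{r,c_r}(H_{s_{r-1},r-1})\big).$$
At every site $c$ containing no probe, the chain's payload assigns value
$$2^{\lambda_{s_r}(\widehat{\boldsymbol\sigma}(c))-w_{s_r,r}}/m$$
to each item of $Q_{s_r,c}(\widehat{\boldsymbol\sigma}(c))$. This payload has total value at most $2^{-w_{s_r,r}}$.

There are at most $2^S$ chains and at most $Sk\,ut_1\le D$ probes. By (3) and (5), every clause has total value at most $2^{S+1-b^S}\le b^{-2}$, as required.

A payload depends on the test at $(s,r)$ only if its chain has length $r'>r$ and $s_r=s$. In that case $s_{r'}\ge s+r'-r$, so $w_{s_{r'},r'}\ge bw_{s,r}$. Therefore
$$\text{the payloads that depend on this test have total value at most }2^{S-bw_{s,r}}.\tag{6}$$

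### B.3 Proof of Proposition 4.1

The *surplus* of a clause $a$ is $\sum_j(a_j-p_j)_+$. If $T$ is demanded and $v(T)=a(T)$, then $a$ has maximum surplus and $T\supseteq\{j:a_j>p_j\}$. Fix such a clause for the fresh blocker.

Let $A_r=\{\nu^1_{r+1},\dots,\nu^k_{r+1}\}$ be the records of the sampled blockers. For $r\le k+1$, define the *accuracy* $\alpha_{s,r}$ as the probability that
$$2^{\lambda'-w_{s,r}}\le mp_j\le2^{\lambda'+2w_{s,r}},\qquad\lambda'=\lambda_s(\boldsymbol\sigma(c)_{\le r}),\tag{7}$$
when $j$ is drawn from $\mu$ conditioned on layer $s$, and $c$ is its site.

A *collision* occurs if two of the $k+1$ blockers have the same point $x$, or two probes of the fresh blocker have the same site.

**Lemma B.1 (Accurate prices disclose records).** *Outside an event of probability at most $1/b$, the following holds whenever there is no collision. For every $s\le S$ and $r\le k+1$ with $\alpha_{s,r}\ge12/b$, we have $r\le k$, and every maximum-surplus clause has $H_{s,r}\subseteq A_r$.*

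Appendix C proves the lemma. Suppose there is no collision and its conclusion holds.

Call a site $c$ *clean* if it contains no probe of the fresh blocker and none of the $k+1$ blockers has an erased share of any $P_{r,c_r}$. At a clean site, $\widehat\sigma_{1,c_1}$ is correct. If $H\subseteq A_r$ and $|H|\ge r$, then $\widehat\sigma_{r+1,c_{r+1}}(H)$ is also correct. Indeed, the fresh blocker adds its own share to at least $r$ true shares of a polynomial of degree at most $r$.

Scan the layers in increasing order with a counter $r$, initially $1$. If $\alpha_{s,r}\ge12/b$ at the current layer $s$, mark that layer, set $s_r=s$ and increase $r$ by one. By Lemma B.1, at most $k$ layers are marked.

Consider an unmarked layer $s$, reached with counter $r$. The payload of the chain $s_1<\dots<s_{r-1}<s$ uses correct estimates at every clean site. Let $j\notin T$ lie in this layer at a clean site, with $\mu_j>0$ and $p_j\le k\mu_j$.

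Since $p_j\ge a_j$, this payload gives the left inequality in (7). The right inequality follows from (4) and $k\le2^{w_{s,r}}$. These items therefore carry less than a $12/b$ fraction of the layer's mass.

It remains to add the contributions to $\mathbb E\mu(\{j:p_j\le k\mu_j\}\setminus T)$:

- Clean sites in unmarked layers contribute at most $12/b$.
- Marked layers contribute at most $k/S=1/b$.
- Sites with an erased share contribute at most $(k+1)^2\kappa=1/b$.
- The exceptional event of Lemma B.1 contributes at most $1/b$.
- There are at most $\sqrt{d_1}/S$ probes, with independent uniform first coordinates. Collisions and probe sites together contribute at most $2/S^2+(k+1)^2/(2^f-1)\le1/b$.

The total is at most $16/b$. ∎

## C Decoding from Prices

### C.1 Proof of Lemma B.1

Fix $s\le S$ and $r\le k+1$, and write $w=w_{s,r}$. We bound the failure probability for this pair by $1/(bS^2)$. A union bound over at most $S^2$ pairs then proves the lemma.

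We use the following consequence of Hoeffding's lemma (Boucheron et al., 2013, Section 2.5). Suppose each of $M$ random variables is an average of $n'$ independent terms in $[-1,1]$. Their largest absolute deviation from their means has expectation at most $\sqrt{2\ln(2M)/n'}$. In our applications, $M\le2^{k\ell_{r+1}+1}$ and $n'\ge ut_r$, so
$$\sqrt{2\ln(2M)/n'}\le\sqrt{2k\ell_{r+1}/(ut_r)}\le\delta.\tag{8}$$

**Step 1. Compare accuracy with chance.** Let $\zeta_j(y)=(1-mp_j2^{-y})_+$. This is nondecreasing in $y$ and lies in $[0,1]$. For $i\in[d_r]$ and $\sigma\in\mathbb F$, define
$$\Phi(i,\sigma)=\mathbb E_{c,j}\big[\zeta_j(\lambda'+3w)-\zeta_j(\lambda'-2w)\big]\in[0,1].$$
Here $c$ is a uniform site with $c_r=i$, and $\boldsymbol\sigma$ is $\boldsymbol\sigma(c)$ with its $r$th entry replaced by $\sigma$. The item $j$ is uniform in $Q_{s,c}(\boldsymbol\sigma)$, and $\lambda'=\lambda_s(\boldsymbol\sigma_{\le r})$.

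Let $\bar\Phi(i)$ be the average of $\Phi(i,\sigma)$ over uniform $\sigma$. Under this averaging, $y_r$ is uniform and independent of the digit $a_s(\sigma)$. The other components of $j$ do not depend on $\sigma$. Hence $(c,j)$ is independent of the digit.

Increasing the digit by one increases $\lambda'$ by $w$. The sum over its $b$ values therefore telescopes to at most $5$, so $\bar\Phi(i)\le5/b$.

Define
$$\phi(i)=\Phi(i,\sigma_{r,i})-\bar\Phi(i)\in[-1,1],\qquad F(H)=\frac1{d_r}\sum_i\chi_H(i)\phi(i).$$
On the event (7), $\zeta_j(\lambda'+3w)\ge1/2$ and $\zeta_j(\lambda'-2w)=0$. Thus
$$F(\varnothing)\ge\alpha_{s,r}/2-5/b.\tag{9}$$

**Step 2. Bound what the seller can know.** Call $i\in[d_r]$ *exposed* if some probe of a sampled blocker has $c_r=i$. The probes belonging to $(s',r')$ expose at most $u$ indices if $r'<r$, and at most $ut_{r'}\le ut_r$ otherwise. At most $Sk^2ut_r\le\sqrt{d_r}$ indices are exposed, a fraction at most $d_r^{-1/2}\le\delta$.

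Let $X(i)=(h_{r,i}(\nu^l_{r+1}))_{l\le k}\in\{0,1\}^k$. Let $\mathcal G$ be generated by:

- the seller's coins and the sampled blockers' seeds;
- all $(P_{r',i},h_{r',i})$ with $r'\ne r$;
- $(P_{r,i},h_{r,i})$ for exposed $i$;
- all $X(i)$ and the sampled blockers' unerased shares at depth $r$.

A valuation is determined by its seed, its records, and the symbols and functions $h$ at the coordinates of its probe sites. Hence the sampled valuations, $p$, $A_r$ and the function $\Phi$ are $\mathcal G$-measurable.

The set $A_r$ depends only on the seeds and on depths greater than $r$. Given $\mathcal G$, the pairs $(P_{r,i},h_{r,i})$ at unexposed indices are therefore independent and have two properties.

1. If $X(i)$ has fewer than $r$ ones, then $\sigma_{r,i}$ is uniform. This is because at most $r-1$ evaluations of $P_{r,i}$ at nonzero points have been revealed.
2. The values $h_{r,i}(\nu)$ for $\nu\notin A_r$ keep their original independent laws and are independent of $P_{r,i}$.

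For $\xi\in\{0,1\}^k$, let $|\xi|$ be its number of ones and put
$$\psi(\xi)=\frac1{d_r}\sum_i\phi(i)\mathbf 1\{X(i)=\xi\}.$$
If $|\xi|<r$, the first property makes the unexposed terms conditionally independent and centered. Thus $\mathbb E|\psi(\xi)|\le2\delta$.

If $H\not\subseteq A_r$, condition on $\mathcal G$ and all $\sigma_{r,i}$. The second property makes the unexposed terms of $F(H)$ independent and centered. Apply (8) with the exposed terms replaced by zero. Restoring those terms costs at most $\delta$, so $\mathbb E\max|F(H)|\le2\delta$, where the maximum is over such sets with $|H|\le k$.

By Markov's inequality, outside an event of probability $(2^{k+1}+8)\delta/\eta$,
$$|\psi(\xi)|\le\eta\ \text{ for }|\xi|<r,\qquad|F(H)|\le\eta/4\ \text{ for }H\not\subseteq A_r,\ |H|\le k.\tag{10}$$

**Step 3. Express probe surplus through $F$.** Suppose $r\le k$. Condition on the hidden instance and $p$, both of which are independent of the fresh blocker's seed.

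For a probe of $(s,r)$, let $\Delta\in[-1,1]$ be the surplus of its high option minus that of its low option, divided by (5). Averaged over the tag, $\Delta$ equals the mean of $\zeta_j(\lambda'+3w)-\zeta_j(\lambda'-2w)$ on the probe's set $Q_{s,c}(\boldsymbol\sigma)$. Define
$$R(H,\iota)=\frac1{ut_r}\sum_{\text{probes of }(s,r)}\mathbf 1\{U\le\iota\tau\chi_H(c_r)\}\,\Delta.$$

Define $\Phi'$, $\bar\Phi'$ and $\phi'$ as in Step 1, but with $(c_{r+1},\dots,c_{k+1})$ uniform over the $u$ group draws. Given those draws, the probes are independent, and $R(H,\iota)$ has mean
$$\frac1{d_r}\sum_i\left[\frac{1+\iota\chi_H(i)}4\,\Phi'(i,\sigma_{r,i})+\frac{1-\iota\chi_H(i)}4\,\bar\Phi'(i)\right]=B+\frac{\iota}{4d_r}\sum_i\chi_H(i)\phi'(i),$$
where $B$ does not depend on the test.

Each $\phi'(i)$ averages $u$ independent terms in $[-1,1]$ with mean $\phi(i)$. Hence $\mathbb E|\phi'(i)-\phi(i)|\le\delta$. Together with (8), this gives
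$$\mathbb E\max_{H,\iota}\big|R(H,\iota)-B-\iota F(H)/4\big|\le2\delta.$$
Outside an event of probability $64\delta/\eta$, every test therefore satisfies
$$\big|R(H,\iota)-B-\iota F(H)/4\big|\le\eta/32.\tag{11}$$

The events (10) and (11) fail with total probability at most $2^{k+7}\delta/\eta=1/(bS^2)$.

**Step 4. Identify the maximizing test.** Suppose (10) holds, (11) holds if $r\le k$, there is no collision, and $\alpha_{s,r}\ge12/b$.

For $I\subseteq[k]$, let $H_I=\{\nu^l_{r+1}:l\in I\}$. The sampled points are distinct, so $|H_I|=|I|$ and
$$F(H_I)=\sum_\xi\psi(\xi)\prod_{l\in I}(\xi_l-1+\kappa).$$
By (9), $F(\varnothing)\ge1/b>2(12/\kappa)^k\eta$. Lemma C.1 below and (10) give a set $I$ with $|I|\ge r$ and $|F(H_I)|>\eta$. In particular, $r\le k$.

By (11), the test consisting of $H_I$ and the appropriate sign has $R>B+7\eta/32$. By (10) and (11), each test with $H\not\subseteq A_r$ has $R\le B+3\eta/32$.

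Suppose a clause uses a test of the latter kind at $(s,r)$, and replace it by the former. Probe sites are distinct and carry no payload, so the surplus splits into individual probe surpluses and the surplus of the summed payloads. By (5), probe surplus rises by more than
$$\frac\eta8\cdot\frac{2^{-3w}}{SD}.$$
By (6), payload surplus falls by at most $2^{S-bw}$. Since $(b-3)w\ge b^S$, inequality (3) shows that total surplus strictly increases. Thus every maximum-surplus clause has $H_{s,r}\subseteq A_r$. ∎

### C.2 Supporting Bound on the Boolean Cube

**Lemma C.1 (High-order correlation).** *Let $0<\kappa\le1/2$, $1\le r\le k+1$ and $\psi:\{0,1\}^k\to\mathbb R$. Write $e_I(\xi)=\prod_{l\in I}(\xi_l-1+\kappa)$ and $F_I=\sum_\xi\psi(\xi)e_I(\xi)$. Suppose $|\psi(\xi)|\le\eta$ whenever $|\xi|<r$, and $|F_I|\le\eta$ whenever $|I|\ge r$. Then*
$$|F_\varnothing|\le2(12/\kappa)^k\eta.$$

*Proof.* Let $\omega$ be the product law whose coordinates equal $1$ with probability $1-\kappa$, so $\omega(\xi)\ge\kappa^k$. The functions $e_I$ form an orthogonal basis under $\omega$, with $|e_I|\le1$ and $\mathbb E_\omega e_I^2\ge(\kappa/2)^k$. Expand
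$$\frac\psi\omega=\sum_I\frac{F_I}{\mathbb E_\omega e_I^2}\,e_I=g_{<}+g_{\ge},$$
where $g_<$ collects the terms with $|I|<r$.

The assumption on $F_I$ gives $|g_\ge|\le(4/\kappa)^k\eta$. The assumption on $\psi$ then gives $|g_<(\xi)|\le M:=2(4/\kappa)^k\eta$ whenever $|\xi|<r$.

The polynomial $g_<$ is multilinear of degree less than $r$. By Möbius inversion, its coefficient of $\prod_{l\in I}\xi_l$, for $|I|<r$, is
$$\sum_{J\subseteq I}(-1)^{|I\setminus J|}g_<(\mathbf 1_J),$$
which has absolute value at most $2^{|I|}M$. Hence $|g_<|\le3^kM$ on the whole cube. Finally, $F_\varnothing=\mathbb E_\omega g_<$, which proves the claim. ∎
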